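\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fr}{f_{\rho(\cdot)}}

\begin{document}

\title{\textbf{Optimal conversion from R\'enyi to $f$-Differential Privacy\\ by post-processing alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of \citet{riess2026}, conjectured by \citet{zhu2022}: the best trade-off guarantee implied by a R\'enyi Differential Privacy (RDP) profile $\rho(\cdot)$ is the pointwise supremum $\fr=\sup_{\tau\ge 0.5} f_{\tau,\rho(\tau)}$ of the guarantees implied by its individual orders.
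The original proof goes through the geometry of the RDP privacy regions.
Ours replaces that geometry by one affine rescaling of a test.
It needs neither convexity nor closedness of the regions, and the only property of the R\'enyi divergence on which it draws is the data processing inequality.
The same lines therefore prove the theorem for any family of privacy guarantees that are preserved by post-processing.
\end{abstract}

\section{Introduction}

In $f$-Differential Privacy ($f$-DP) \citep{dong2022}, a privacy guarantee is a lower bound on the Type II error of an adversary who tests one dataset against an adjacent one at a given Type I error.
Many algorithms, however, are analyzed through R\'enyi Differential Privacy (RDP) \citep{mironov2017}, which yields a divergence bound $\rho(\tau)$ for each order $\tau$.
One then wants the strongest $f$-DP guarantee that follows from these bounds.

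For one order, \citet{balle2020} described the compatible error pairs, called the \textit{privacy region}, by reducing to Bernoulli distributions, and \citet{asoodeh2021} found the optimal conversion to approximate DP.
For a whole profile, \citet[Appendix F]{zhu2022} proposed taking the pointwise supremum of the single-order curves, and conjectured that this rule is optimal.
\citet[Theorem 4.4]{riess2026} proved the conjecture, and theirs is the only earlier proof we know.
They characterize each region by Bernoulli pairs, deduce its convexity from the joint quasi-convexity of the divergence, identify the lower boundary of an intersection of closed convex regions, and place a Bernoulli witness on that boundary.

In this work we keep their witness and remove the geometry.
Suppose that each order, taken separately, allows some mechanism on which some test beats the error pair $(\alpha,\beta)$.
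These mechanisms may be unrelated, but an affine rescaling of the test turns every one of them into \emph{the same} pair $(\Bern(\alpha),\Bern(1-\beta))$.
That pair therefore satisfies all the orders at once, and the theorem follows.

The existence of such a post-processing is the two-outcome case of the comparison theorem of \citet{blackwell1953}.
That theorem is basic to $f$-DP \citep{dong2022}, and \citet[Theorem 1]{fernandes2025} compare two-outcome channels at a common Type I error in a similar way.
We do not invoke these results, since the map we need can be written in one line.
Our contribution is the observation that this map suffices for the whole optimality theorem.

\section{Preliminaries}

Both privacy notions are conditions on the pair $(P,Q)$ of output distributions of a mechanism on two adjacent datasets, so we work with pairs throughout.
The output space $\mathcal Y$ of a pair is an arbitrary measurable space.
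One may instead fix a single $\mathcal Y$ and identify $0$ and $1$ with two of its points that are separated by a measurable set.

\subsection{R\'enyi Divergence and Post-Processing}

If $P,Q$ have densities $p,q$ with respect to a measure $\mu$, then
\begin{equation}\label{eq:renyi}
D_\tau(P\|Q)=\frac{1}{\tau-1}\log\int p^\tau q^{1-\tau}\,d\mu\quad(\tau\ne1),
\qquad
D_1(P\|Q)=\int p\log\frac pq\,d\mu ,
\end{equation}
with the usual conventions where $p$ or $q$ vanishes.
For $r\in[0,\infty]$, the pairs allowed by $(\tau,r)$-RDP form the class
\[
\cS_{\tau,r}:=\{(P,Q): D_\tau(P\|Q)\le r \text{ and } D_\tau(Q\|P)\le r\}.
\]
It contains every pair with $P=Q$.

The data processing inequality states that $D_\tau(KP\|KQ)\le D_\tau(P\|Q)$ for every Markov kernel $K$ and every $\tau>0$ \citep[Theorem 9 and Example 2]{vanerven2014}.
We apply it to the kernel that, given $y$, outputs a bit equal to $1$ with probability $\psi(y)$.
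For every measurable $\psi:\mathcal Y\to[0,1]$ this gives
\begin{equation}\label{eq:dpi}
(P,Q)\in\cS_{\tau,r}
\quad\Longrightarrow\quad
\bigl(\Bern(\E_P\psi),\,\Bern(\E_Q\psi)\bigr)\in\cS_{\tau,r}.
\end{equation}

\subsection{Tests and Trade-off Functions}

A test $\phi:\mathcal Y\to[0,1]$ is a measurable function giving the probability of rejecting $P$ in favor of $Q$.
The trade-off function of the pair is
\[
T(P,Q)(\alpha):=\inf\{1-\E_Q\phi:\ \E_P\phi\le\alpha\},\qquad \alpha\in[0,1].
\]
\citet{dong2022} allow all tests in this infimum, whereas \citet{riess2026} write it with indicators of rejection regions.
The reader may fix either convention, as every argument below is valid for both.

For $\alpha,\beta\in[0,1]$ let $B_{\alpha,\beta}:=(\Bern(\alpha),\Bern(1-\beta))$.
This is the pair of output distributions of a Randomized Response mechanism, in general asymmetric.
The rejection region $\{1\}$ shows that
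\begin{equation}\label{eq:witness}
T(B_{\alpha,\beta})(\alpha)\le\beta .
\end{equation}

\subsection{Profiles, Conversion Rules and Privacy Regions}

A \textit{profile} is any function $\rho:[0.5,\infty)\to[0,\infty]$, the value $\infty$ marking an unconstrained order.
The pairs that satisfy it form the class $\cS_\rho:=\bigcap_{\tau\ge0.5}\cS_{\tau,\rho(\tau)}$.

\begin{definition}[Admissibility]
A rule $C$ assigning to each profile $\rho$ a function $C(\rho)$ on $[0,1]$ is \textit{admissible} if $C(\rho)\le T(P,Q)$ pointwise for every $\rho$ and every $(P,Q)\in\cS_\rho$.
\end{definition}

The privacy region $R_{D_\tau}(r)$ consists of the points $(\alpha,\beta)\in[0,1]^2$ for which some test on some pair in $\cS_{\tau,r}$ has Type I error at most $\alpha$ and Type II error at most $\beta$.
Its lower boundary $f_{\tau,r}$ and the intersection-based conversion $\fr$ are
\begin{equation}\label{eq:curves}
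f_{\tau,r}(\alpha):=\inf_{(P,Q)\in\cS_{\tau,r}}T(P,Q)(\alpha),
\qquad
\fr(\alpha):=\sup_{\tau\ge0.5}f_{\tau,\rho(\tau)}(\alpha).
\end{equation}
The explicit Bernoulli formula for $f_{\tau,r}$ is not assumed; it comes out of the proof (Remark~\ref{rem:explicit}).

\section{A Single Order: Rescaling a Test}

\begin{proposition}[Rescaling]\label{prop:rescale}
If $f_{\tau,r}(\alpha)<\beta\le1-\alpha$, then $B_{\alpha,\beta}\in\cS_{\tau,r}$.
\end{proposition}

\begin{proof}
By \eqref{eq:curves} there are a pair $(P,Q)\in\cS_{\tau,r}$ and a test $\phi$ with
\[
a:=\E_P\phi\ \le\ \alpha\ \le\ 1-\beta\ <\ \E_Q\phi=:b .
\]
Put $s:=(1-\beta-\alpha)/(b-a)\in[0,1]$ and
\[
\psi\ :=\ \alpha+s(\phi-a)\ =\ 1-\beta+s(\phi-b).
\]
The first expression gives $\E_P\psi=\alpha$ and $\psi\ge\alpha-a\ge0$.
The second gives $\E_Q\psi=1-\beta$ and $\psi\le b+(1-b)=1$.
Now apply \eqref{eq:dpi}.
\end{proof}

\section{All Orders: Validity and Optimality of the Intersection}

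The pair $(P,Q)$ and the test in the last proof depend on $\tau$, but the resulting pair $B_{\alpha,\beta}$ does not.
This gives validity and optimality together.

\begin{theorem}[Optimal Conversion; \citealp{riess2026}]\label{thm:main}
For every profile $\rho$ and every $\alpha\in[0,1]$,
\begin{equation}\label{eq:main}
\fr(\alpha)\ =\ \inf_{(P,Q)\in\cS_\rho}T(P,Q)(\alpha)\ =\ \inf\{\beta\in[0,1]: B_{\alpha,\beta}\in\cS_\rho\}.
\end{equation}
In particular, the rule $\rho\mapsto\fr$ is admissible, and every admissible rule $C$ satisfies $C(\rho)(\alpha)\le\fr(\alpha)$ for all $\rho$ and all $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}
Write $m$ for the last infimum in \eqref{eq:main}. Then
\[
\fr(\alpha)\ \le\ \inf_{(P,Q)\in\cS_\rho}T(P,Q)(\alpha)\ \le\ m\ \le\ 1-\alpha .
\]
The first inequality holds because $\cS_\rho\subseteq\cS_{\tau,\rho(\tau)}$ for each $\tau$, the second by \eqref{eq:witness}, and the third because the two distributions in $B_{\alpha,1-\alpha}$ are equal.

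Suppose that $\fr(\alpha)<m$, and choose $\beta$ strictly between them.
For every $\tau$ we have $f_{\tau,\rho(\tau)}(\alpha)<\beta\le1-\alpha$, so $B_{\alpha,\beta}\in\cS_{\tau,\rho(\tau)}$ by Proposition~\ref{prop:rescale}.
Hence $B_{\alpha,\beta}\in\cS_\rho$ and $m\le\beta$, a contradiction.

This proves \eqref{eq:main}.
By definition, a rule is admissible exactly when it never exceeds the middle term of \eqref{eq:main}, which gives the last assertion.
\end{proof}

The proof required no knowledge of the shape of $\fr$.
For completeness, Appendix~\ref{app:shape} deduces from the theorem that $\fr$ is a convex, continuous trade-off function and that the infima in \eqref{eq:main} are attained.

\begin{remark}[Explicit Form of the Curves]\label{rem:explicit}
Take the profile equal to $r$ at one order $\tau$ and to $\infty$ elsewhere, so that $\cS_\rho=\cS_{\tau,r}$.
The second equality in \eqref{eq:main} becomes
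\[
f_{\tau,r}(\alpha)=\inf\left\{\beta\in[0,1]\ \middle|\
\begin{aligned}
D_\tau(\Bern(\alpha)\,\|\,\Bern(1-\beta))&\le r\\
D_\tau(\Bern(1-\beta)\,\|\,\Bern(\alpha))&\le r
\end{aligned}\right\}.
\]
So the curves, and the theorem, are unchanged if one defines the privacy regions by these two inequalities.
With that definition, the last term of \eqref{eq:main} is the lower boundary of the intersection of the regions.
The formula also shows that the two conventions for tests give the same $\fr$.
\end{remark}

\begin{remark}[Comparison with the Geometric Proof]
\citet{riess2026} use the witness $B_{\alpha,\beta}$ at exactly $\beta=\fr(\alpha)$, so they need this boundary point to satisfy the Bernoulli constraints of every order.
For this they rely on the Bernoulli characterization of the regions (their Proposition 2.4), on the convexity (Proposition 2.5) and closedness of the regions, and on a description of the boundary of an intersection (Lemma 4.1 and Corollary 4.2).
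Two changes make these steps unnecessary.
First, we take $\beta$ strictly above the boundary, so no infimum has to be attained.
Second, the rescaling reduces a pair to one bit and moves its errors to the prescribed point in a single post-processing, so no characterization or convexity of the regions is needed.
\end{remark}

\begin{remark}[Beyond R\'enyi Divergence]
The proofs of Proposition~\ref{prop:rescale} and Theorem~\ref{thm:main} apply verbatim when the classes $\cS_{\tau,\rho(\tau)}$ are replaced by any nonempty family of nonempty classes satisfying \eqref{eq:dpi}.
(Each such class contains $B_{\alpha,1-\alpha}$, by the choice $\psi\equiv\alpha$.)
Thus the supremum of the separate optimal curves is also optimal for one-sided R\'enyi bounds, and for any combination of RDP, $(\varepsilon,\delta)$-DP and $f$-divergence bounds.

At this generality the geometric properties can fail, so they are not implicit in our argument.
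Consider the class of pairs that have total variation distance less than $1/3$ \emph{or} satisfy $P\le4Q$ and $Q\le4P$.
It satisfies \eqref{eq:dpi}.
By the Bernoulli formula in \eqref{eq:main}, its curve takes the values $2/3$, $17/30$, $1/5$ at $\alpha=0$, $1/10$, $1/5$.
Hence the curve is not convex.
Moreover, the boundary pair $B_{0,2/3}$ does not belong to the class.
\end{remark}

\section{Conclusion}

The intersection-based conversion is optimal because all pairs that beat a given error point $(\alpha,\beta)$, with $\alpha+\beta\le1$, have the common post-processing $B_{\alpha,\beta}$.
This fact proves the theorem of \citet{riess2026} for every profile and every Type I error level.
The formula for the R\'enyi divergence determines the values and the shape of the optimal curve, but optimality itself rests only on post-processing.

\section*{Impact Statement}

This paper simplifies the proof of an existing guarantee and does not change any computed privacy bound.

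\appendix

\section{Shape of the Optimal Curve}\label{app:shape}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.
We check that $\fr$ has the four properties by which \citet{dong2022} characterize trade-off functions, and we recover the boundary witnesses of \citet{riess2026}.

\begin{proposition}
For every profile $\rho$, the function $f=\fr$ is non-increasing, convex and continuous, with $0\le f(\alpha)\le1-\alpha$.
For every $\alpha$, the pair $B_{\alpha,f(\alpha)}$ lies in $\cS_\rho$ and satisfies $T(B_{\alpha,f(\alpha)})(\alpha)=f(\alpha)$.
\end{proposition}

\begin{proof}
The upper bound was shown in the proof of Theorem~\ref{thm:main}.
By \eqref{eq:main}, $f$ is an infimum of non-negative, non-increasing functions, so it has both properties.

\textbf{Convexity.}
The last term of \eqref{eq:main} does not depend on the output space, so we may let that space vary.
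Take two pairs $(P_i,Q_i)\in\cS_\rho$ with tests $\phi_i$, $i\in\{0,1\}$, and let $\lambda\in(0,1)$.
Form a new pair by drawing $i\sim\Bern(\lambda)$ and releasing $i$ together with a sample from $P_i$, respectively $Q_i$.
Each integral in \eqref{eq:renyi} for the new pair is the $\lambda$-weighted average of the two original integrals, and $D_\tau$ is a monotone function of its integral.
The same holds with the two distributions exchanged, so the new pair lies in $\cS_\rho$.
The errors of the test $(i,y)\mapsto\phi_i(y)$ are the $\lambda$-weighted averages of the original errors.
Taking infima over pairs and tests with $\E_{P_i}\phi_i\le\alpha_i$ gives
$f((1-\lambda)\alpha_0+\lambda\alpha_1)\le(1-\lambda)f(\alpha_0)+\lambda f(\alpha_1)$.

\textbf{Attainment.}
For $\tau>0$, the divergence $D_\tau$ is jointly lower semicontinuous on pairs of distributions on $\{0,1\}$ \citep[Theorem 15]{vanerven2014}.
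Hence $G=\{(\alpha,\beta):B_{\alpha,\beta}\in\cS_\rho\}$ is closed, and $(\alpha,f(\alpha))\in G$ by \eqref{eq:main}.
Then \eqref{eq:main} and \eqref{eq:witness} give $f(\alpha)\le T(B_{\alpha,f(\alpha)})(\alpha)\le f(\alpha)$.

\textbf{Continuity.}
Convexity gives continuity on $(0,1)$, and $0\le f(\alpha)\le1-\alpha$ gives it at $1$.
Letting $\alpha\downarrow0$ in $(\alpha,f(\alpha))\in G$ yields $(0,f(0^+))\in G$, so $f(0)\le f(0^+)$ by \eqref{eq:main}.
Monotonicity gives the reverse inequality.
\end{proof}

\end{document}
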